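# A Square-Root Law for Two Sessions under Asynchronous Multipath Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kar, Sarkar and Tassiulas proved that their end-to-end multipath rate control algorithm approaches the maximum total utility when all sessions update together, and proposed running it asynchronously. We study how much of this guarantee survives when each session has its own renewal timer and the links keep their congestion indicators current. The timer law is assumed to have a density and bounded mean residual life.

For two sessions at one bottleneck, with $N$ paths and one path, we find the steady state for a large penalty constant and a small step-size. It maximizes $\gamma U_0+U_1$, where $\gamma$ solves an explicit quadratic. The formula allows any feedback delay below half of every timer interval. With zero delay $\gamma\le\sqrt N$, and nearly periodic timers of equal period approach this bound.

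On every network with zero delay, the algorithm retains a fraction $\theta$ of the optimal utility as the step-size vanishes, where $\theta$ is the ratio of the smallest to the largest hazard rate of the timer law. No better bound in terms of $\theta$ is possible when the sessions' mean periods may differ.

**Keywords**

Congestion Control, Multipath Sessions, Asynchronous Algorithms, Lower Bounds.

## I. INTRODUCTION

A rate control algorithm should divide bandwidth according to what it is worth to the users. In particular, a session should gain nothing at a bottleneck merely by crossing it on several paths, which is a design goal of multipath TCP [14]. Maximizing total utility has this property, because a session's utility depends only on its total rate.

Kar, Sarkar and Tassiulas [7] gave a simple algorithm for this objective. Each link holds one bit, which says whether it is overloaded. A session raises each path rate according to its marginal utility, and lowers it according to the number of overloaded links on the path. Theorem 2 of [7] shows that the rates approach a neighborhood of the optimum that shrinks with the step-size.

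That theorem concerns simultaneous updates. Section II-D of [7] describes an asynchronous implementation with periodic session updates, but does not analyze it. The dual algorithm of Low and Lapsley is known to tolerate asynchrony [8], and one might expect a small step-size to achieve the same here.

In this paper we show that it does not, and we compute the error. Our example has one bottleneck and two sessions with independent timers. When the penalty constant is large and the step-size is small, the algorithm solves a utility maximization problem with the wrong weights. With nearly periodic timers of equal period and no feedback delay, a session with $N$ paths receives weight close to $\sqrt N$. For zero delay, we then prove a utility guarantee for all networks and use the example to show that it is tight.

The main tool is a level-crossing estimate for two renewal processes, which identifies the session that first notices an overload.

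Section II presents the model and the example. Section III treats the worst-case loss of utility. Section IV compares the results with earlier work, and Section V concludes. The proofs are in the appendices.

## II. RATE CONTROL WITH INDEPENDENT TIMERS

### A. Problem Formulation

We use the notation of [7]. Link $l$ has capacity $c_l>0$. Session $j$ has a set $P_j$ of paths, and $P=\bigcup_jP_j$. Path $p$ carries rate $y_p$ over a nonempty set $\tilde L_p$ of at most $\bar L$ links. The rate of session $j$ is $x_j=\sum_{p\in P_j}y_p$. The objective is to maximize $U(y)=\sum_jU_j(x_j)$ over $y\ge0$, subject to the capacities. Let $y^*$ be an optimum and $U^*$ its value.

*Assumption 1 (Utilities):* Each $U_j$ is concave, differentiable, bounded and strictly increasing, with $U_j(0)=0$ and $U_j'\le A$.

Session $j$ updates at the epochs of a renewal process, its *timer*. The timers are independent. The intervals of timer $j$ are distributed as $X_j=X/r_j$, where $X$ has law $F$ and mean one, and $r_j>0$ is the update frequency.

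*Assumption 2 (Timers):* $F$ has a density $f$, and there is a $K<\infty$ with $E[X-u\mid X>u]\le K$ whenever $F(u)<1$. The feedback delay $\tau\ge0$ satisfies $X_j>2\tau$ almost surely, for every $j$.

The conditions on $F$ cover exponential timers, and periodic timers whose intervals have arbitrarily small independent uniform jitter. The last condition is vacuous when $\tau=0$.

All rates are zero up to time zero, when the timers start. Let $e_l(t)=1$ if the load of link $l$ just before time $t$ exceeds $c_l$, and let $e_l(t)=0$ otherwise. At an epoch $t$ of its timer, session $j$ applies the rule of [7]:

$$y_p\leftarrow\Big[y_p+\lambda\Big(U_j'(x_j)-\kappa\sum_{l\in\tilde L_p}e_l(t-\tau)\Big)\Big]_+,\qquad p\in P_j.\tag{1}$$

Here $\lambda>0$ is the step-size and $\kappa>A$ is the penalty constant. A link refreshes its indicator whenever a rate changes, one of the options mentioned in [7].

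### B. An Example Network

Two sessions share a link of capacity one. Session 0 has $N_0=N$ paths through it, and session 1 has $N_1=1$ path through it. All other links are large enough never to be congested. Let $r_0=1$ and $r_1=r$. The paths of a session keep equal rates, so (1) becomes

$$x_j\leftarrow\big[x_j+\lambda N_j\big(U_j'(x_j)-\kappa e(t-\tau)\big)\big]_+.\tag{2}$$

An informal calculation suggests what goes wrong. Suppose that $\tau=0$ and that the sessions update alternately. An overload caused by one session is then seen, and removed, by the other. The sessions climb in steps $\lambda NU_0'$ and $\lambda U_1'$, so they cause overloads in this proportion. Session 1 therefore backs off $NU_0'/U_1'$ times as often as session 0. For both rates to be steady, this ratio must equal $U_1'/U_0'$. This gives $U_1'=\sqrt N\,U_0'$, whereas an interior optimum has $U_1'=U_0'$.

### C. Convergence Analysis

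Let $W_j$ be the stationary waiting time for timer $j$, which has density $r_j\Pr(X_j>u)$. Taking all the variables independent, define for $i\ne j$

$$p_{ij}=\Pr(W_j<X_i),\qquad p_{ii}=\Pr(X_i<W_j+2\tau).\tag{3}$$

Since $W_j$ has positive density near zero, $p_{ij}>0$ and $p_{ii}<1$. Let $\gamma$ be the unique positive root of

$$Q(q)=r^2p_{10}\,q^2+r(Np_{00}-p_{11})\,q-Np_{01}.\tag{4}$$

This root does not depend on the utilities.

**Theorem 1:** Consider (2) under Assumptions 1 and 2. Suppose that $\gamma U_0(x_0)+U_1(x_1)$ has a unique maximizer $x^\circ$ subject to $x\ge0$ and $x_0+x_1\le1$. Then for every $\eta>0$ there is a $\kappa_0$ such that, for each fixed $\kappa\ge\kappa_0$,

$$\limsup_{T\to\infty}\frac1T\int_0^T\Pr\Big(\max_j|x_j(t)-x_j^\circ|>\eta\Big)\,dt=O(\lambda)\quad\text{as }\lambda\to0.$$

The theorem is proved in Appendix II. Dividing the utilities and $\kappa$ by a constant, and multiplying $\lambda$ by it, leaves (2) unchanged. So the theorem also applies to any prescribed $\kappa$ when the utilities are scaled down sufficiently.

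### D. Discussion

*The square-root law.* Let $\tau=0$ and write $p=p_{01}$. For $i\ne j$ we have $p_{ij}=r_jE\min(X_0,X_1)$, so $p_{10}=p/r$. Hence

$$Q(q)=rp\,q^2+\big(Nr(1-p)-(r-p)\big)q-Np.\tag{5}$$

Since $p\le\min(1,r)$,

$$Q(\sqrt N)=\sqrt N(\sqrt N-1)\big(r-p+r(1-p)\sqrt N\big)\ge0.$$

Thus $\gamma\le\sqrt N$ for every admissible $F$ and every $r$. If $r=1$ and $F$ is uniform on $[1-\delta,1+\delta]$, then $p=1-\delta/3$, and $\gamma\to\sqrt N$ as $\delta\to0$. Nearly periodic timers of equal period therefore give the multipath session its largest advantage.

*Feedback delay.* For the same uniform timers, suppose that $\delta\le\tau$ and $2\tau<1-\delta$. Since $\Pr(W_j>u)=1-u$ for $0\le u\le1-\delta$, we get $p_{00}=p_{11}=2\tau$. Hence

$$\gamma^2+\frac{2\tau}{1-\delta/3}(N-1)\gamma-N=0.$$

Delay reduces the bias in this range but does not remove it. For $N=8$ and $\delta=\tau=0.1$, the weight is about $2.2$.

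*Long paths.* The favored session need not use several paths. Let session 0 have one path through $H$ links of capacity one. Let session 1 have $H$ paths, each crossing a different one of these links. The rates on each link obey (2) with $N=H$ and utilities $U_0(x)/H$ and $U_1(Hx)/H$. The long session thus receives weight $\gamma$, which approaches $\sqrt H$ for nearly periodic timers of equal period and zero delay.

## III. THE WORST-CASE LOSS OF UTILITY

Throughout this section $\tau=0$. Write

$$\bar U_T=\frac1T\,E\int_0^TU(y(t))\,dt.$$

### A. A Guarantee for All Networks

The hazard rate $h=f/(1-F)$ measures how likely a timer is to expire, given its age. If it varies little, the sessions see congestion with comparable frequencies.

**Theorem 2:** Let Assumptions 1 and 2 hold with $\tau=0$. Suppose that $0<h_-\le h\le h_+<\infty$, and put $\theta=h_-/h_+$. On every network, for all frequencies $r_j$, all $\kappa>A$ and all $\lambda>0$, the load of link $l$ never exceeds $c_l+\lambda A|P|$, and

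$$\liminf_{T\to\infty}\bar U_T\ \ge\ U(\theta y^*)-\tfrac12\kappa^2\bar L^2|P|\lambda\ \ge\ \theta U^*-\tfrac12\kappa^2\bar L^2|P|\lambda.$$

The term in $\lambda$ is the one that appears in Appendix III of [7]. The additional cost of asynchrony is thus at most that of multiplying every capacity by $\theta$.

### B. Matching Examples

**Theorem 3:** Let $\tau=0$ and $\epsilon>0$.

(a) For every $\theta\in(0,1)$ there are a timer law with $\inf h/\sup h=\theta$ and an instance of Section II-B such that $\limsup_T\bar U_T\le(\theta+\epsilon)U^*$ for all sufficiently small $\lambda$.

(b) Let $F$ satisfy Assumption 2, with $F(d)=0$ for some $d>0$. There is an instance of Section II-B with this timer law such that $\limsup_T\bar U_T\le\epsilon U^*$ for all sufficiently small $\lambda$.

An instance here includes the choice of $N$, $r$, $\kappa$ and the utilities. Part (a) shows that the factor $\theta$ cannot be increased. Part (b) shows that no amount of jitter gives a positive guarantee for all instances while the timer keeps a minimum interval. Theorems 2 and 3 are proved in Appendix III.

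### C. Arbitrary Update Orders

Some restriction on the order of updates is needed even if (1) is replaced. Call a *rule* any map from the finite string of congestion bits that a session has read to its next rate. Call the rule *efficient* if, for every $c>0$, a session using it alone on a link of capacity $c$ has its rate converge to $c$.

**Theorem 4:** Let finitely many sessions with efficient rules share a link of capacity $c$, with zero delay. Write $c=\sum_jc_j$, where each $c_j>0$ lies outside the countable range of rule $j$. There is an order of updates, containing every session infinitely often, under which $x_j\to c_j$ for every $j$.

Thus a scheduler can impose almost any split on deterministic sessions, whatever their memory or identities. The order, constructed in Appendix IV, may make sessions wait arbitrarily long.

## IV. RELATED WORK

With zero delay, (1) is a block coordinate subgradient method. Such methods converge when blocks are sampled independently (Nesterov [9], Dang and Lan [5], Zhao et al. [16]). Independent sampling corresponds to exponential timers, so the case $\theta=1$ of Theorem 2 is essentially known. Our proof combines the usual subgradient inequality with the martingale idea behind Wolff's theorem that Poisson arrivals see time averages [15].

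For smooth objectives, blocks may also be chosen by a Markov chain [12]. For nonsmooth objectives, exact coordinate minimization can stall at a nonoptimal point [11]. In our example the rates keep moving, and we determine the modified problem that they solve and the tight loss factor.

Floyd and Jacobson [6] showed that periodic sources can suffer very unequal losses at a drop-tail gateway, depending on their phases. Our timers have no fixed relative phase. The bias arises because a session's observations are correlated with its own earlier increases. This is closer to the bias of intrusive non-Poisson probes studied by Baccelli et al. [4].

Our division of time into congestion cycles resembles the model of Baccelli and Hong [3]. There, the probability that a source backs off at a congestion event is a parameter. Here we derive it from the timers.

The idea in Theorem 4 of making each session reproduce a run in which it is alone comes from Arun, Alizadeh and Balakrishnan [1]. They use delay jitter against delay-convergent algorithms, whereas we use the order of updates and exact overload bits.

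## V. DISCUSSION AND CONCLUSION

Theorem 2 of [7] does not extend to general independent timers, even for two sessions at one bottleneck. With zero delay, exponential timers retain optimality in the long-run average as the step-size vanishes. Timers with hazard ratio $\theta$ retain a fraction $\theta$ of the optimal utility, and this is tight over that class.

The exact limit is proved only for two sessions and for $\kappa$ large relative to the marginal utilities. We have not treated longer delays, links that refresh their indicators on separate timers, or the hop-by-hop algorithm of [7]. We also do not know whether $\theta$ is the exact worst-case ratio for each individual timer law.

## APPENDIX I: RENEWAL TIMERS AND THEIR PROPERTIES

Consider two timers satisfying Assumption 2. An *initial condition* is either a pair of ages or the stationary start. In every case, the first epoch of timer $j$ has mean at most $K/r_j$.

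Number the updates of both timers together as $m=1,2,\dots$. Let $\ell_m$ be the session making update $m$, and let $n_m\in\mathbb Z_+^2$ count each session's updates among the first $m$. If update $m$ occurs at time $t$, let $u_j$ be the first epoch of timer $j$ after $t+\tau$, and put

$$\mu_{mj}=\mathbf 1\{u_j\le\min(u_0,u_1)+\tau\}.\tag{6}$$

This will indicate whether session $j$ sees an overload caused by update $m$. The first lemma collects standard facts about coupling [13] and ergodic averages [2].

**Lemma 5:** The following hold uniformly over initial conditions.

(a) Given $v\in\mathbb Z_+^2$ and $\epsilon>0$, there is a $k_0$ such that any two initial conditions admit a coupling with this property. With probability at least $1-\epsilon$, for both $j$ and all $k\ge k_0$, epoch $k$ of timer $j$ in the first system equals its epoch $k+v_j$ in the second.

(b) The running averages of $\mathbf 1\{\ell_m=i\}$ and $\mathbf 1\{\ell_m=i\}\mu_{mj}$ converge in $L^1$ to $r_i/(r_0+r_1)$ and $r_ip_{ij}/(r_0+r_1)$, respectively.

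*Proof:* The law $F*F$ dominates a positive multiple of a uniform law on an interval. With probability tending to one, a sum of $k$ intervals therefore contains of order $k$ independent uniform summands. Their sum has a unimodal density of height $O(k^{-1/2})$. So a bounded shift changes the law of the whole sum by $o(1)$ in total variation.

The two epochs in (a) are sums of $k-1$ intervals plus independent, uniformly tight shifts. Couple them maximally at a large $k=k_0$, and use the same intervals afterwards. This proves (a). The number of updates before both timers have coupled is also uniformly tight.

A stationary renewal process whose intervals have a density is mixing, so the stationary pair is ergodic. Seen from a typical epoch $t$ of timer $i$, the other timer $j$ is stationary and independent. Thus $u_i=t+X_i$ and $u_j=t+\tau+W_j$, and the means of (6) are given by (3). The ergodic theorem gives (b) for the stationary start. Part (a) with $v=0$ extends it uniformly to all initial conditions. $\square$

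The terms in (b) are bounded. Applying (b) along a finite grid of indices therefore shows that the largest centered partial sum among the first $m$ terms is $o(m)$ in $L^1$, again uniformly.

For $w\in[w_-,w_+]^2$ with $w_->0$, define

$$\alpha_j=\frac{r_jw_j}{r_0w_0+r_1w_1},\qquad\pi_j=\alpha_0p_{0j}+\alpha_1p_{1j}.$$

A set $D\subseteq\mathbb Z_+^2$ is a *down-set* if $n\in D$ and $0\le n'\le n$ imply $n'\in D$.

**Lemma 6:** For every $\epsilon>0$ there is an $M_0$ with the following property. Let $M\ge M_0$ and $w\in[w_-,w_+]^2$, and let $D$ be a down-set with

$$\{n:w\cdot n\le M-1\}\subseteq D\subseteq\{n:w\cdot n\le M+1\}.\tag{7}$$

Let $\nu$ be the first $m$ with $n_m\notin D$. Then, for every initial condition and both $j$,

$$E|w_jn_{\nu,j}-\alpha_jM|\le\epsilon M,\qquad|E\mu_{\nu j}-\pi_j|\le\epsilon.$$

*Proof:* We have $\nu=O(M)$ and $w\cdot n_\nu=M+O(1)$. The first estimate follows from the partial-sum form of Lemma 5(b).

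For the second, we average over translates of $D$. Fix an integer $R$, let $B=\{0,\dots,R-1\}^2$, and take $M$ large enough that $B\subseteq D$. For $v\in B$, let $\nu(v)$ be the first $m$ with $n_m+v\notin D$.

Apply Lemma 5(a) to two copies with the same initial condition. Once they have coupled, the count vector of the second copy is that of the first plus $v$, and all future epochs agree. For large $M$, both exits occur after the coupling with high probability. Hence, for fixed $R$,

$$\max_{v\in B}|E\mu_{\nu(v)j}-E\mu_{\nu j}|\to0\quad\text{as }M\to\infty,\tag{8}$$

uniformly in $w$, $D$ and the initial condition.

Put $\psi_m=R^{-2}\#\{v\in B:\nu(v)=m\}$, so that $\sum_m\psi_m=1$. Suppose that $\ell_m=i$, and let $i'$ be the other session. Split $B$ into $R$ lines parallel to the unit vector $\mathbf e_i$. Since $D$ is a down-set, the line starting at $v$ contains exactly one counted point if

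$$n_{m-1}+v\in D\quad\text{and}\quad n_{m-1}+v+R\mathbf e_i\notin D,$$

and none otherwise. Write $\xi_m=(M-w\cdot n_{m-1})/R$. By (7), the number of such lines is

$$R\cdot\mathrm{Leb}\{u\in[0,1]:\xi_m-w_i<w_{i'}u\le\xi_m\}+O(1).$$

Let $\phi$ be the density of the sum of independent uniform variables on $[0,w_0]$ and $[0,w_1]$. The measure above equals $w_i\phi(\xi_m)$, so

$$\psi_m=R^{-1}w_{\ell_m}\phi(\xi_m)+O(R^{-2}).$$

Both $\psi_m$ and $\phi(\xi_m)$ vanish unless $-1\le\xi_m\le w_0+w_1+1$. This restricts $m$ to a window of $O(R)$ consecutive indices that begins just after a stopping time. With $d_m=w_{\ell_m}(\mu_{mj}-\pi_j)$, we obtain

$$\frac1{R^2}\sum_{v\in B}E\mu_{\nu(v)j}-\pi_j=\frac1R\,E\sum_m\phi(\xi_m)d_m+O(R^{-1}).\tag{9}$$

The limiting average of $d_m$ is proportional to $\sum_ir_iw_i(p_{ij}-\pi_j)=0$. By Lemma 5(b), applied at the stopping time, the largest absolute partial sum of $d_m$ over the window is $o(R)$ in mean.

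The sequence $\xi_m$ is decreasing, and $\phi$ is unimodal and at most $1/w_-$. So $\phi(\xi_m)$ has total variation at most $2/w_-$. Summation by parts shows that (9) tends to zero uniformly as $R\to\infty$. Choose $R$ large, and then choose $M_0$ using (8). $\square$

## APPENDIX II: PROOF OF THEOREM 1

Put $w_j(x)=N_jU_j'(x_j)$. On $[0,2]^2$ these functions are continuous and lie in an interval $[w_-,w_+]$ with $w_->0$. Write $\alpha_j(x)$ and $\pi_j(x)$ for the corresponding quantities of Appendix I.

We take $\kappa$ large and then $\lambda$ small. The letter $C$ denotes constants that may depend on $\eta$, but not on $\kappa$ or $\lambda$.

*Step 1: Cycles.* Call an update a *mark* if it reads $e=1$. Call a mark *full* if the projection in (2) is inactive. A mark never raises a rate, and it is full whenever that rate is at least $\lambda\kappa N$.

Each session updates at most once in any interval of length $2\tau$. The load can rise at time $t$ only if it was at most one just before $t-\tau$. Hence it never exceeds $1+2\lambda w_+$.

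Set $\sigma_0=0$. Let $t_n$ be the first full mark after $\sigma_{n-1}$, and put $\sigma_n=t_n+\tau$. For $n\ge1$, *cycle* $n$ is the interval $[\sigma_n,\sigma_{n+1}]$. Let $\mathcal F_n$ be the history through $\sigma_n$, and define

$$Y_n=x(\sigma_n),\qquad S_n=1-Y_{n,0}-Y_{n,1},\qquad Z_n=Y_n+S_n\alpha(Y_n).$$

The point $Z_n$ lies on the capacity line and predicts where the next overload will occur.

For $\kappa\ge8w_+$, the load is at most $1-\lambda\kappa/2$ throughout $[t_n,\sigma_n]$. So no congestion signal is pending at $\sigma_n$. The load exceeded one just before $t_n-\tau$, and each session has updated at most once since then. Therefore

$$\lambda\kappa/2\le S_n\le(N+1)\lambda\kappa.\tag{10}$$

Between $\sigma_n$ and $t_{n+1}$, only rates below $\lambda\kappa N$ can decrease. In $[t_{n+1},\sigma_{n+1}]$, each rate decreases at most once. Thus $x_j(t)\ge Y_{n,j}-2N\lambda\kappa$ during cycle $n$. Together with the upper bound on the load, this gives

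$$\|x(t)-Y_n\|\le C\lambda\kappa\ \text{ during cycle }n,\qquad\|Z_{n+1}-Z_n\|\le C\lambda\kappa.\tag{11}$$

The session with the larger rate at $\sigma_n$ has rate at least $1/3$, so it receives no mark before $t_{n+1}$. Until then, each of its updates adds at least $\lambda w_-$. By (11) there are at most $C\kappa$ such updates, so

$$E[\sigma_{n+1}-\sigma_n\mid\mathcal F_n]\le C\kappa.\tag{12}$$

Likewise $E\sigma_1<\infty$. Both rates grow until the first overload, and the larger one then grows until the first full mark.

*Step 2: The change over one cycle.* After $\sigma_n$, no update is a mark until the load again exceeds one. Let $\lambda g_j(k)$ be the increase in session $j$'s rate after $k$ unmarked updates starting from $Y_{n,j}$. Given $\mathcal F_n$, this function is deterministic and increasing. Put

$$M=S_n/\lambda,\qquad w=w(Y_n),\qquad D=\{(k_0,k_1):g_0(k_0)+g_1(k_1)\le M\}.$$

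For fixed $\kappa$ and small $\lambda$, uniform continuity gives $|g_j(k)-w_jk|<1/2$ for all $k\le(M+1+w_+)/w_-$. Since $D$ is a down-set, it satisfies (7).

Let $\hat Y_n$ be the rate vector just after the update that overloads the link, and let $\mu_0,\mu_1$ be the indicators (6) of that update. By Lemma 6 and (10), for any $\epsilon>0$, large $\kappa$ and small $\lambda$,

$$E[\|\hat Y_n-Z_n\|\mid\mathcal F_n]\le\epsilon\lambda\kappa,\qquad|E[\mu_j\mid\mathcal F_n]-\pi_j(Y_n)|\le\epsilon.\tag{13}$$

Updates within time $\tau$ of the overload are unmarked. The link stays congested until $\min(u_0,u_1)$, when the first mark occurs.

Suppose that every session with $\mu_j=1$ has $Y_{n,j}\ge\lambda\kappa N$. Then this first mark is full, and $t_{n+1}=\min(u_0,u_1)$. By (6), session $j$ receives exactly $\mu_j$ marks in the cycle, all of them full. Hence

$$Y_{n+1,j}=\hat Y_{n,j}-\lambda\kappa N_j\mu_j+O(\lambda),\qquad S_{n+1}=\lambda\kappa(N\mu_0+\mu_1)+O(\lambda).$$

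Write $i=1-j$ and evaluate $\alpha$ at $Y_n$. Under the same supposition,

$$\frac{Z_{n+1,j}-Z_{n,j}}{\lambda\kappa}\ \ge\ \alpha_jN_i\mu_i-\alpha_iN_j\mu_j-\zeta_n,\tag{14}$$

where

$$\zeta_n=\frac{\|\hat Y_n-Z_n\|}{\lambda\kappa}+\frac C\kappa+C\|\alpha(Y_{n+1})-\alpha(Y_n)\|.$$

By (11) and (13), we may assume that $E[\zeta_n\mid\mathcal F_n]\le2\epsilon$.

*Step 3: The direction of the drift.* Define $b_j(x)=\alpha_jN_i\pi_i-\alpha_iN_j\pi_j$. With $q=U_1'(x_1)/U_0'(x_0)$ we have $\alpha_0=N/(N+rq)$. Substitution gives

$$b_0(x)=-b_1(x)=-\frac{N\,Q(q)}{(N+rq)^2}.$$

So $b_0$ has the sign of $\gamma U_0'-U_1'$. By concavity and the uniqueness of $x^\circ$, we have $b_j>0$ at every point of the capacity line with $0\le x_j<x_j^\circ$.

Fix a session $j$ with $x_j^\circ>\eta$, and put

$$z_n=\frac{Z_{n,j}}{\lambda\kappa}\ge0,\qquad\bar z=\frac{x_j^\circ-\eta/2}{\lambda\kappa}.$$

Suppose that $z_n\le\bar z$. By compactness, $b_j(Y_n)$ is then bounded below by a positive constant for small $\lambda$. Also $Y_{n,i}\ge\eta/2-C\lambda\kappa\ge\lambda\kappa N$. For $\epsilon$ small enough, there is a constant $a\in(0,1)$, independent of $\kappa$ and $\lambda$, for which the following two bounds hold.

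*Case 1:* $z_n\ge2N+1$. By (10), $Y_{n,j}\ge\lambda\kappa N$, so (14) always applies. Together with (13), it gives

$$E[z_{n+1}-z_n\mid\mathcal F_n]\ge a.$$

*Case 2:* $z_n<2N+1$. Now (14) still applies on the event $\mu_j=0$, on which $\mu_i=1$. This event has conditional probability at least

$$1-\pi_j-\epsilon\ge\alpha_j(1-p_{jj})-\epsilon.$$

The event $\zeta_n>\sqrt\epsilon$ has conditional probability at most $2\sqrt\epsilon$. Since $\alpha_j$ is bounded away from zero and $p_{jj}<1$,

$$\Pr(z_{n+1}-z_n\ge a\mid\mathcal F_n)\ge a.$$

*Step 4: Concentration.* Choose $\beta\ge1/a$ with $ae^{\beta a}\ge2$. Let $V(z)=e^{\beta z}$ for $z\le2N+2$, continued along its tangent for larger $z$. On $[0,\infty)$, the function $V$ is convex and Lipschitz, with $V\ge1$ and $V'\ge1/a$. Whenever $z_n\le\bar z$,

$$E[V(z_{n+1})\mid\mathcal F_n]\ge V(z_n)+1.$$

In Case 1 this follows from Jensen's inequality. In Case 2 the left side is at least $ae^{\beta a}V(z_n)\ge2V(z_n)$.

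Put $\Psi_n=[V(\bar z)-V(z_n)]_+$ and $\Delta_n=V(z_{n+1})-V(z_n)$. Then $\Psi_{n+1}^2\le(\Psi_n-\Delta_n)^2$, and $|\Delta_n|\le C$ by (11). Thus, for every value of $z_n$,

$$E[\Psi_{n+1}^2\mid\mathcal F_n]\le\Psi_n^2-2\Psi_n+C.$$

Sum this over the $n$ with $\sigma_n\le T$, an event in $\mathcal F_n$. The number of such $n$ is at most the number of updates by time $T$, whose mean is at most $C(1+T)$. Hence

$$\limsup_{T\to\infty}\frac1T\,E\sum_{n:\sigma_n\le T}\Psi_n\le C.$$

If $x_j(t)<x_j^\circ-\eta$ at some time in cycle $n$, then (11) gives $\Psi_n\ge\eta/(4\lambda\kappa)$. This last event belongs to $\mathcal F_n$. By (12), the expected long-run fraction of time with $x_j<x_j^\circ-\eta$ is therefore at most $C\lambda\kappa^2$. The same bound is trivial when $x_j^\circ\le\eta$.

Finally, for small $\lambda$, the bound on the load shows that $x_j>x_j^\circ+2\eta$ implies $x_i<x_i^\circ-\eta$. Replacing $\eta$ by $\eta/2$ completes the proof. $\square$

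## APPENDIX III: PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2:* Since $\kappa>A$, no update raises a rate on a congested link. An update adds at most $\lambda A|P|$ to the load of any other link. This proves the bound on the loads, and shows that $y$ is bounded.

Let $z=\theta y^*$. Write $y^j,z^j$ for the path rates of session $j$, and $y_{lj},z_{lj}$ for the loads that they put on link $l$. Let $g^j$ be the vector multiplying $\lambda$ in (1), so that $\|g^j\|^2\le\kappa^2\bar L^2|P_j|$. At an update of session $j$, the usual projection inequality [10] gives

$$\|y^j_{\rm new}-z^j\|^2\le\|y^j-z^j\|^2-2\lambda\langle g^j,z^j-y^j\rangle+\lambda^2\kappa^2\bar L^2|P_j|.\tag{15}$$

Put $\Gamma_j=U_j(\sum_{p\in P_j}z_p)-U_j(x_j)$. By concavity,

$$\langle g^j,z^j-y^j\rangle\ge\Gamma_j+\kappa\sum_le_l(y_{lj}-z_{lj}).\tag{16}$$

Sum (16) over the updates of session $j$ in $[0,T]$, divide by $r_j$, take expectations, and sum over $j$. We treat its three terms in turn.

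By (15) and the elementary renewal theorem, the left side contributes at most $\frac12\lambda\kappa^2\bar L^2|P|\,T+o(T)$.

The bounded quantity $\Gamma_j$ is constant between updates of session $j$, and each timer interval is independent of the history at its start. By Wald's identity and the bound on the mean residual life, the terms $\Gamma_j$ contribute

$$\sum_jE\int_0^T\Gamma_j\,dt+O(1)=T\big(U(z)-\bar U_T\big)+O(1).$$

Timer $j$ has stochastic intensity $r_jh_j(t)$, where $h_j(t)$ is $h$ evaluated at $r_j$ times the timer's age. The values read at an update are predictable. By the intensity formula [2], the last term contributes

$$\kappa\,E\int_0^T\sum_le_l(t)\sum_jh_j(t)(y_{lj}-z_{lj})\,dt.$$

When $e_l=1$, the inner sum is at least $h_-c_l-h_+\theta c_l=0$. So this contribution is nonnegative.

Dividing by $T$ proves the first inequality. The second follows from concavity and $U(0)=0$. $\square$

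*Proof of Theorem 3:* Fix $q>1$. Choose $U_0(x)=x$ and $U_1(x)=qx$ on $[0,2]$, extended so that Assumption 1 holds. Then $U^*=q$.

If $\gamma>q$, then $x^\circ=(1,0)$. By Theorem 1, for a suitable $\kappa$ and all small $\lambda$, the ratio $\limsup_T\bar U_T/U^*$ exceeds $1/q$ by as little as we wish. By (5), $\gamma>q$ for all large $N$ provided that

$$q\,r(1-p)<p.\tag{17}$$

Let $G(u)=\int_u^\infty(1-F(s))\,ds$, so that $1-p=E\,G(rX)$. Assumption 2 gives $G\le-KG'$, and hence $G(u)\le e^{-u/K}$. In particular, $p\to1$ as $r\to\infty$.

For (b), we have $r(1-p)\le rG(rd)\to0$. So (17) can be met for arbitrarily large $q$.

For (a), let the hazard rate be $\theta b$ on $[0,\delta]$ and $b$ afterwards, with $b$ chosen to make the mean one. By dominated convergence, as $r\to\infty$,

$$r(1-p)=\int_0^\infty G(u)f(u/r)\,du\ \longrightarrow\ \theta b\,\frac{EX^2}{2}.$$

As $\delta\to0$, we have $b\to1$ and $EX^2\to2$. So (17) can be met for every $q<1/\theta$. $\square$

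## APPENDIX IV: PROOF OF THEOREM 4

Put $d_j=x_j-c_j$, which is never zero. The link's bit is $\mathbf 1\{\sum_jd_j>0\}$. Call session $j$ *eligible* if this bit equals $\mathbf 1\{d_j>0\}$. Some session is always eligible. At each step, update an eligible session that has waited longest.

Each session then reads exactly the bits that it would read alone on a link of capacity $c_j$. Hence $d_j\to0$ for every session that is updated infinitely often.

Suppose that the set $S$ of the remaining sessions is nonempty. Eventually its members have all waited longer than every other session, so none of them is ever eligible again. Their deviations are then constant and have a common sign. The sum $\sum_jd_j$ tends to $\sum_{j\in S}d_j$, which is nonzero and has that sign. This makes the members of $S$ eligible, a contradiction. $\square$
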